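# On the cost of certifying an extended convergence ball for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center and restricted majorants can give Newton's method a larger convergence ball than a single majorant $h_1$. We ask how many evaluations of an operator and its derivative are needed to certify such a ball when only $h_1$ is known in advance. We work in real spaces of finite dimension $d\ge2$, and require a certificate only for operators whose two finer majorants give a sufficiently large radius. In every norm, the cost is zero up to the classical radius, exponential in $d$ between that radius and the zero of $h_1'$, and infinite beyond that zero. For a Lipschitz derivative on a Euclidean domain more than twice as wide as the target ball, we find the exact base of the exponential. It is about $2.83$ for tripling the radius. In the $\ell_1$ norm, a Lipschitz derivative makes the cost polynomial in $d$, and we find the order of the exponent.

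*AMS subject classification:* 65H10, 65Y20, 49M15.

*Keywords:* Newton's method, majorant condition, convergence domain, information-based complexity.

## 1 Introduction

Let $X$ be a real normed space of finite dimension $d\ge2$, and let $G$ be a continuously differentiable operator from an open ball $D\subset X$ into $X$. Suppose that the center $x^*$ of $D$ is a simple solution of

$$G(x)=0. \tag{1.1}$$

A local analysis of Newton's method

$$x_{n+1}=x_n-G'(x_n)^{-1}G(x_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

provides a ball of starting points from which the iterates converge to $x^*$.

If $G'(x^*)^{-1}G'$ has Lipschitz constant $l_1$, the radius $2/(3l_1)$ is due to Rheinboldt [12] and to Traub and Woźniakowski [17]. Wang [18] and Ferreira [5, 6] replaced the constant by a function. These radii are optimal for the corresponding classes, so a larger ball requires more information about $G$.

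Our starting point is the article of Argyros and George [1]. There the majorant $h_1$ is replaced by a center-majorant $h_0$ and a restricted majorant $h$. In the Lipschitz case, with constants $l_0$ and $l$, the radius becomes $2/(2l_0+l)$. The authors argue that in practice this gain is free, because the calculation that produces $h_1$ also produces $h_0$ and $h$. That is reasonable for an operator with a convenient formula. Suppose, however, that $h_1$ comes from a general estimate and that $G$ is available through a subroutine. *How many calls to the subroutine does the larger ball cost?*

We have not found this question in the literature. The certificates in [3, 15] use higher derivatives or a formula for the system. Our setting is that of information-based complexity [16], where exponential lower bounds are known for global optimization [10] and for integration of smooth functions [7]. We borrow the method of fooling functions from that theory. We also use the extension theorem of Wells [19] and a sampling argument going back to Maurey [11], which is related to Bernstein approximation on the simplex [4]. Interpolation conditions have been applied to the worst-case error of the univariate Newton method in [14].

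The upper bounds below concern procedures that must succeed whenever some pair $(h_0,h)$ gives a radius $\rho$ larger than the target radius $r$. In $(a_1)$–$(a_3)$, the lower bounds hold for every such $\rho$, and the upper bounds hold for sufficiently large $\rho$.

**Novelty**

$(a_1)$ Under the majorant condition of [1, 5], the cost has three regimes in every norm: zero, exponential in $d$, and infinite. The transitions occur at the classical radius and at the zero of $h_1'$.

$(a_2)$ For the quadratic majorant and the Euclidean norm, every extension, however small, costs at least $2^{(d-1)/2}$ evaluations. The base $\sqrt2$ is optimal.

$(a_3)$ If $G'$ is Lipschitz between all pairs of points, the norm is Euclidean, and $D$ has radius greater than $2r$, then the optimal base is an explicit algebraic function of $r$.

$(a_4)$ Under the same Lipschitz condition in the $\ell_1$ norm, certifying the fraction $1-\varepsilon$ of an extended radius inside $D$ costs $d^{\Theta(1/\varepsilon^2)}$ evaluations, for small $\varepsilon$ and $d\ge\varepsilon^{-3}$.

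Section 2 contains the definitions and the main statements. The scalar estimates are collected in Section 3, and the theorems are proved in Section 4. Examples and concluding remarks follow in Sections 5 and 6.

## 2 Preliminaries

We write $U(z,s)$ and $U[z,s]$ for open and closed balls, and $|\cdot|$ for the Euclidean norm. Replacing $G$ by $G'(x^*)^{-1}G(x^*+\cdot)$, we assume throughout that

$$D=U(0,R),\quad 0<R<\infty,\qquad G(0)=0,\qquad G'(0)=I.$$

Set

$$F(x)=G(x)-x,\qquad \Lambda(x)=G'(x)x-G(x)=F'(x)x-F(x).$$

The Newton operator is then $N_G(x)=G'(x)^{-1}\Lambda(x)$. We call $U(0,r)$ a *convergence ball* of $G$ if, from each of its points, the sequence (1.2) is well defined, stays in $D$, and tends to $0$.

Two known results are needed.

**Lemma 2.1** (Banach). *If $\|T-I\|<1$, then $T$ is invertible and $\|T^{-1}\|\le(1-\|T-I\|)^{-1}$.*

**Lemma 2.2** (Wells [19]; see also [8] and [2, Theorem 3.4]). *Let $K\subset\mathbb R^d$. Suppose that numbers $a_x$ and vectors $p_x$, $x\in K$, satisfy*

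$$a_y\le a_x+\tfrac12\langle p_x+p_y,y-x\rangle+\tfrac14|x-y|^2-\tfrac14|p_x-p_y|^2 \tag{2.1}$$

*for all $x,y\in K$. Then some $\phi:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient satisfies $\phi(x)=a_x$ and $\nabla\phi(x)=p_x$ on $K$.*

A *majorant function* is a twice continuously differentiable function $h$ with $h(0)=0$ and $h'(0)=-1$, whose derivative is convex and strictly increasing. The two conditions used in [1] are

$$\|G'(x)-I\|\le h_0'(\|x\|)+1, \tag{2.2}$$

$$\|G'(x)-G'(\theta x)\|\le h'(\|x\|)-h'(\theta\|x\|),\qquad 0\le\theta\le1. \tag{2.3}$$

**Definition 2.1** For a majorant function $h_1$ on $[0,R)$, let $\mathcal W(h_1)$ be the class of operators satisfying (2.3) on $D$ with $h=h_1$. For $h_1(s)=s^2/2-s$, denote this class by $\mathcal W_0$. Let $\mathcal L\subset\mathcal W_0$ be the class of operators with

$$\|G'(x)-G'(y)\|\le\|x-y\|\qquad\text{for all }x,y\in D.$$

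**Definition 2.2** For $0<\rho<\infty$, write $G\in\mathcal E(\rho)$ if there are majorant functions $h_0,h$ on $[0,\rho)$ such that (2.2) and (2.3) hold on $D\cap U(0,\rho)$ and

$$sh'(s)-h(s)<-sh_0'(s),\qquad 0<s<\rho. \tag{2.4}$$

Inequality (2.4) is the one that defines the extended radius in [1].

**Definition 2.3** Let $\mathcal C$ be a class from Definition 2.1, and let $0<r<\min\{R,\rho\}$. A *test* is a deterministic algorithm that evaluates $(G(z),G'(z))$ at adaptively chosen nodes $z\in D$ and then accepts or rejects $G\in\mathcal C$. It must have two properties:

(T1) If $G$ is accepted, then $U(0,r)$ is a convergence ball of $G$.

(T2) Every $G\in\mathcal C\cap\mathcal E(\rho)$ is accepted.

The least worst-case number of evaluations of a test is denoted by $\operatorname{comp}(\mathcal C;r,\rho)$. It is infinite if no test exists. This notation always presupposes $r<\min\{R,\rho\}$.

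**Remark 2.3** (i) In [1], the normalization uses an invertible operator $M$. The center condition at $x^*$ forces $M=G'(x^*)$, so nothing has been lost. A Lipschitz constant $l_1\ne1$ is covered by rescaling.

(ii) A test need not produce $h_0$ and $h$. Our lower bounds therefore apply to every way of justifying the larger ball from evaluations.

(iii) The identity belongs to all the classes above. Increasing $\rho$ weakens (T2).

**Definition 2.4** Given $h_1$, put

$$\omega=h_1'+1,\qquad m(s)=2\omega(s)-\frac1s\int_0^s\omega(\tau)\,d\tau,$$

$$\rho_1=\sup\{s\in(0,R):m(s)<1\},\qquad \nu_1=\sup\{s\in(0,R):h_1'(s)<0\}.$$

Thus $\rho_1$ is the radius of [5]. For $0<\kappa<1$, put

$$\mu(\kappa)=\kappa+\frac{\kappa}{1+\kappa^2},\qquad \sigma(\kappa)=\sqrt{\frac{2\kappa^2}{1+\kappa^2}}.$$

These functions increase strictly onto $(0,3/2)$ and $(0,1)$, respectively. For $r>2/3$, define

$$b(r)=\sqrt{\frac{1+\kappa^2}{2\kappa^2}},\qquad\text{where }\mu(\kappa)=\frac1r. \tag{2.5}$$

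We can now state the main results.

**Theorem 2.4** *For every majorant function $h_1$ and every norm, the following assertions hold.*

(i) *If $r\le\rho_1$, then $\operatorname{comp}(\mathcal W(h_1);r,\rho)=0$.*

(ii) *If $r>\rho_1$, then $\operatorname{comp}(\mathcal W(h_1);r,\rho)\ge cA^d$, where $c>0$ and $A>1$ depend only on $h_1$ and $r$.*

(iii) *If $r<\nu_1$ and $\rho>r/|h_1'(r)|$, then $\operatorname{comp}(\mathcal W(h_1);r,\rho)\le C^d$, where $C$ depends only on $h_1,r,\rho$.*

(iv) *If $r>\nu_1$, then $\operatorname{comp}(\mathcal W(h_1);r,\rho)=\infty$.*

Item (i) restates the convergence theorem of [5].

**Theorem 2.5** *Let the norm be Euclidean and $R>2/3$.*

(i) *For all $r>2/3$ and $\rho>r$, we have $\operatorname{comp}(\mathcal W_0;r,\rho)\ge2^{(d-1)/2}$.*

(ii) *For each $B>\sqrt2$, there are $r>2/3$, $\rho$ and $C$, independent of $d$, such that $\operatorname{comp}(\mathcal W_0;r,\rho)\le CB^d$.*

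**Theorem 2.6** *Let the norm be Euclidean and $r>2/3$.*

(i) *For all $\rho>r$, we have $\operatorname{comp}(\mathcal L;r,\rho)\ge b(r)^{d-1}$.*

(ii) *Let $R>2r$. For each $B>b(r)$, there are $\rho_0$ and $C$, independent of $d$, such that $\operatorname{comp}(\mathcal L;r,\rho)\le CB^d$ for $\rho\ge\rho_0$. Consequently,*

$$\lim_{\rho\to\infty}\ \limsup_{d\to\infty}\ \operatorname{comp}(\mathcal L;r,\rho)^{1/d}=b(r).$$

**Theorem 2.7** *Let $X=\ell_1^d$ and $2/3<\rho\le R$. There are positive $c,C,\varepsilon_0$, depending only on $\rho$, such that*

$$d^{\,c/\varepsilon^2}\le\operatorname{comp}\bigl(\mathcal L;(1-\varepsilon)\rho,\rho\bigr)\le d^{\,C/\varepsilon^2}$$

*for $0<\varepsilon<\varepsilon_0$ and $d\ge\varepsilon^{-3}$. The upper bound holds for every $d\ge2$.*

## 3 The properties of the scalar functions

For a majorant function $h$, put $\lambda_h(s)=sh'(s)-h(s)$. The first lemma is standard; compare [5].

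**Lemma 3.1** *For each $\theta\in[0,1]$, the functions*

$$\frac{h'(s)-h'(\theta s)}s,\qquad \frac{h'(s)+1}s,\qquad \frac{\lambda_h(s)}{s^2}$$

*are nonnegative and nondecreasing for $s>0$. Moreover, $h''$ is nondecreasing and positive for $s>0$. The function $m$ is strictly increasing, with $m(0+)=0$.*

**Proof** The assertion about $h''$ holds because $h'$ is convex and strictly increasing. The first function equals $\int_\theta^1h''(\tau s)\,d\tau$. The second is its value for $\theta=0$, and the third is its integral over $\theta\in[0,1]$. Finally, $m(s)=\omega(s)+\lambda_{h_1}(s)/s$. ∎

The next estimate is the source of formula (2.5).

**Lemma 3.2** *Let $0<\kappa<1$ and $\sigma=\sigma(\kappa)$. Suppose that $x,p\in\mathbb R^d$, $a\in\mathbb R$ and $\zeta\ge0$ satisfy*

$$2|p|^2\pm4a\le\sigma^2|x\pm p|^2+\zeta^2 \tag{3.1}$$

*for both signs. Then $|p|\le\kappa|x|+\zeta$ and*

$$|p||x|+\langle p,x\rangle-a\le\mu(\kappa)|x|^2+2\zeta|x|+\zeta^2/4. \tag{3.2}$$

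**Proof** Write $t=|x|$ and $P=|p|$. Adding the two inequalities gives $(2-\sigma^2)P^2\le\sigma^2t^2+\zeta^2$. Since $2-\sigma^2=2/(1+\kappa^2)\ge1$, we obtain $P^2\le\kappa^2t^2+\zeta^2$, which gives the first assertion.

Now bound $-a$ by the inequality with the minus sign, and use $\langle p,x\rangle\le Pt$. The left side of (3.2) is then at most $Q(P)+\zeta^2/4$, where

$$Q(P)=Pt+\frac{2Pt+\kappa^2t^2-P^2}{2(1+\kappa^2)}.$$

We have $Q'\ge0$ on $[0,\kappa t]$, $Q'\le2t$ on $[0,\infty)$, and $Q(\kappa t)=\mu(\kappa)t^2$. This proves (3.2). ∎

## 4 Local analysis

We first give a criterion for convergence and a criterion for failure. For $x\ne0$, set

$$q_G(x)=\|F'(x)\|+\|\Lambda(x)\|/\|x\|.$$

**Lemma 4.1**

(i) *If $q_G(x)\le q<1$, then $N_G(x)$ exists and $\|N_G(x)\|\le q\|x\|$.*

(ii) *If $G\in\mathcal W(h_1)$, then $q_G(x)\le m(\|x\|)$.*

(iii) *If $G\in\mathcal E(\rho)$, there are $\alpha,\beta\ge0$ with $\alpha+\beta\le1/\rho$ such that, on $D\cap U(0,\rho)$,*

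$$\|F'(x)\|\le\alpha\|x\|,\qquad \|F(x)\|\le\alpha\|x\|^2/2,\qquad \|\Lambda(x)\|\le\beta\|x\|^2.$$

**Proof** With $P=\|F'(x)\|$, Lemma 2.1 gives $\|N_G(x)\|\le\frac{q-P}{1-P}\|x\|\le q\|x\|$.

Since $\Lambda(x)=\int_0^1(G'(x)-G'(\theta x))x\,d\theta$, condition (2.3) implies $\|\Lambda(x)\|\le\lambda_h(\|x\|)$. Together with the case $\theta=0$ of (2.3), this gives (ii).

For (iii), let $\alpha$ and $\beta$ be the limits of $(h_0'(s)+1)/s$ and $\lambda_h(s)/s^2$ as $s\uparrow\rho$. Then apply Lemma 3.1 and (2.4). ∎

In particular, $q_G(x)\le3/4$ for $G\in\mathcal W_0$ and $\|x\|\le1/2$. To verify (T1) in $\mathcal W_0$ or $\mathcal L$, it therefore suffices to prove $\|N_G(x)\|\le q\|x\|$, with a fixed $q<1$, for $1/2\le\|x\|<r$.

**Lemma 4.2** *Let $G(x)=x-\phi(x)v$, where $\|v\|=1$ and $\phi$ is a real $C^1$ function with $\phi(0)=0$ and $\phi'(0)=0$. Then $G'(x)$ is invertible exactly when $\phi'(x)v\ne1$, and in that case*

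$$N_G(x)=-\frac{\phi'(x)x-\phi(x)}{1-\phi'(x)v}\,v. \tag{4.1}$$

*Suppose also that $\phi$ is odd, and put $g(t)=\phi(tv)$. If $2g'(t)-g(t)/t$ equals $1$ at some $t\in(0,r)$, or exceeds $1$ at $t=r$, then $U(0,r)$ is not a convergence ball.*

**Proof** The first assertions follow from $G'(x)=I-v\,\phi'(x)$. The expression $2g'(t)-g(t)/t$ tends to $0$ with $t$, so in both cases it equals $1$ at some $t<r$. At that value, either $G'(tv)$ is singular or (4.1) gives $N_G(\pm tv)=\mp tv$. ∎

Three further auxiliary results are needed. In the first, homogeneous means positively homogeneous of degree one.

**Lemma 4.3** *Let $p_0:X\to\mathbb R$ be homogeneous and $1$-Lipschitz, and let $0<\eta<1$. There is a homogeneous $(1+\eta)$-Lipschitz function $p$, smooth away from $0$, with $|p(x)-p_0(x)|\le\eta\|x\|$. It is odd if $p_0$ is odd. If $x\ne0$ and $p_0$ agrees with a linear functional on $U(x,2\eta\|x\|)$, then $p=p_0$ near $x$.*

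**Proof** Take a smooth probability density $\chi$ on the linear operators of $X$, symmetric about $I$ and supported in $\|A-I\|\le\eta$. Set $p(x)=\int p_0(Ax)\chi(A)\,dA$. Only smoothness needs an argument. Given $y\ne0$, choose a functional $u$ with $u(y)=1$ and put $T_x=I+(x-y)u$. Then $T_xy=x$, so for $x$ near $y$,

$$p(x)=|\det T_x|^{-d}\int p_0(Ay)\,\chi(AT_x^{-1})\,dA.$$

The right side is smooth in $x$. ∎

For a unit vector $e$ and $0<\sigma<1$, define the symmetric cone

$$K(e,\sigma)=\{z:\operatorname{dist}(e,\mathbb Rz)\ge\sigma\}.$$

The following is the usual covering estimate for spheres; compare [13].

**Lemma 4.4** *Let the norm be Euclidean.*

(i) *Every set of fewer than $\sigma^{1-d}$ points lies in $K(e,\sigma)$ for some unit vector $e$.*

(ii) *If $B>1/\sigma$, there is a set $E$ of at most $C(\sigma,B)B^d$ unit vectors such that each $x$ satisfies $\operatorname{dist}(x,\mathbb Re)\le\sigma|x|$ for some $e\in E$.*

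**Proof** For $z\ne0$ and a uniformly distributed $e$, the probability that $z\notin K(e,\sigma)$ is $\sigma^{d-1}J(\sigma)/J(1)$, where

$$J(\sigma)=\int_0^1\frac{w^{d-2}\,dw}{\sqrt{1-\sigma^2w^2}},\qquad \frac1{d-1}\le J(\sigma)\le J(1)\le\frac\pi2.$$

This probability lies between $\sigma^{d-1}/(2d)$ and $\sigma^{d-1}$. The union bound gives (i).

For (ii), take $\tau\in(1/B,\sigma)$ and a $(\sigma-\tau)$-net of the sphere with at most $(3/(\sigma-\tau))^d$ points. The probability that $k$ independent random lines are all at distance at least $\tau$ from a given net point is at most $\exp(-k\tau^{d-1}/(2d))$. Hence some $k=O(d^2\tau^{-d})$ lines serve all net points, and $d^2\tau^{-d}=O(B^d)$. ∎

In $\ell_1^d$, fix an integer $k\ge1$, and let $\Gamma_s$ be the set of averages of $k$ vectors from $\{\pm se_1,\dots,\pm se_d\}$, with repetitions allowed. It has at most $(2d)^k$ points.

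**Lemma 4.5** *If a map $H$ into a normed space has an $L$-Lipschitz derivative on $U[0,s]\subset\ell_1^d$, then*

$$\max_{U[0,s]}\|H\|\le\max_{\Gamma_s}\|H\|+2Ls^2/k.$$

**Proof** Given $x\in U[0,s]$, take independent random vertices $Z_1,\dots,Z_k$ of this ball, each with mean $x$. The points $Y_j=x+k^{-1}\sum_{i\le j}(Z_i-x)$ stay in the ball, and $Y_k\in\Gamma_s$. Each increment has conditional mean zero and norm at most $2s/k$. Taylor's formula therefore gives $\|\mathbb EH(Y_j)-\mathbb EH(Y_{j-1})\|\le2Ls^2/k^2$. Now sum over $j$. ∎

All the lower bounds use the following observation. Run a test on some $G_0\in\mathcal C\cap\mathcal E(\rho)$, and let $S$ be its set of nonzero nodes. Every $G\in\mathcal C$ with the same values and derivatives as $G_0$ on $S$ is accepted, and so must have $U(0,r)$ as a convergence ball. Except in Theorem 2.7, we take $G_0$ to be the identity.

In what follows, constants in $O(\cdot)$ do not depend on $d$, the norm, or $G$.

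**Proof of Theorem 2.4** Item (i) follows from Lemma 4.1(i) and (ii).

(ii) Since $m(r)>1$, we can fix $0<\beta<\gamma<1$ with $\beta m(\beta r)>1$. We claim that every unit vector lies within distance $\gamma$ of some line $\mathbb Rz$, $z\in S$.

Suppose that $e$ does not. Then $K=K(e,\gamma)$ contains a neighborhood of each point of $S$. Define $p_*=0$ on $K$ and $p_*(te)=\gamma t$ for $t\in\mathbb R$. This function is $1$-Lipschitz on $K\cup\mathbb Re$. Its McShane extension [9],

$$x\mapsto\inf_{y\in K\cup\mathbb Re}\bigl(p_*(y)+\|x-y\|\bigr),$$

is homogeneous and $1$-Lipschitz. Take its odd part, apply Lemma 4.3 with a small $\eta$, and multiply by a constant. Since $\beta<\gamma$, we obtain an odd, homogeneous, $1$-Lipschitz function $p$ that is smooth away from $0$, vanishes near $S$, and satisfies $p(e)=\beta$.

Put

$$\phi(x)=\int_0^{p(x)}\omega(|s|)\,ds,\qquad G(x)=x-\phi(x)e.$$

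Then $\phi$ is $C^1$ on $D$, with $\phi'(0)=0$ and $\phi'(x)=\omega(|p(x)|)p'(x)$ for $x\ne0$. As $p'$ is constant on rays, Lemma 3.1 gives

$$\|\phi'(x)-\phi'(\theta x)\|\le\omega(|p(x)|)-\omega(\theta|p(x)|)\le\omega(\|x\|)-\omega(\theta\|x\|).$$

Thus $G\in\mathcal W(h_1)$, and $G$ is accepted. However, $g(t)=\phi(te)$ satisfies $2g'(r)-g(r)/r=\beta m(\beta r)>1$. This contradicts Lemma 4.2 and proves the claim.

By the claim, the unit ball lies within distance $\gamma$ of $|S|$ segments of length $4$. It is therefore covered by at most $9|S|/(1-\gamma)$ balls of radius $(1+\gamma)/2$. Comparing volumes gives

$$|S|\ge\frac{1-\gamma}9\Bigl(\frac2{1+\gamma}\Bigr)^d.$$

(iii) For $0<\eta<1$, take as nodes an $\eta^2$-net in $U[0,r]$ with at most $(1+2r/\eta^2)^d$ points. Accept if $\|\Lambda(z)\|\le\|z\|^2/\rho$ at every node. Lemma 4.1(iii) gives (T2).

Since $\omega(r)<1$, the map $F$ is $1$-Lipschitz on $U[0,r]$. Hence

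$$\Delta(x)=\frac{F(x)-F((1-\eta)x)}\eta-F(x)$$

is $3/\eta$-Lipschitz there. By (2.3), $\|\Delta(x)-\Lambda(x)\|\le r^2\omega'(r)\eta$. Thus an accepted operator satisfies $\|\Lambda(x)\|\le\|x\|^2/\rho+O(\eta)$ throughout $U[0,r]$.

Fix $t_0\in(0,r)$ with $m(t_0)<1$. For $\|x\|\le t_0$, we have $q_G(x)\le m(t_0)$. For $t_0\le\|x\|<r$, we have $q_G(x)\le\omega(r)+r/\rho+O(\eta)$. The hypothesis says that $\omega(r)+r/\rho<1$, so a small $\eta$ gives (T1).

(iv) Choose $t_0<r$ with $\omega(t_0)>1$. There are $c<1$ and a smooth function $\psi$, compactly supported in $(0,t_0)$, with $0\le\psi\le c\,\omega'$ on that interval and $\int\psi=1$. Put $\Psi(t)=\int_{-\infty}^t\psi$.

Suppose that $S$ is finite. Since $d\ge2$, there are a unit vector $e$ and a closed cone $K\ni0$ such that $e\notin K$ and $K$ contains a neighborhood of $S$. Choose norm-one functionals $u,f$ and a unit vector $v$ with

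$$u(e)=1,\qquad f(e)=0,\qquad f(v)=1.$$

For $0<\varepsilon<1$, set

$$p_0(x)=\max\bigl\{-\varepsilon\operatorname{dist}(x,K),\ \min\{f(x),\varepsilon\operatorname{dist}(x,K)\}\bigr\}.$$

Lemma 4.3, with a small $\eta\le\varepsilon$, gives a homogeneous function $p$ that vanishes near $S$ and equals $f$ near $e$. It satisfies $\|p'\|\le1+\varepsilon$ and $|p(x)|\le2\varepsilon\|x\|$.

Let $\phi(x)=\Psi(u(x))p(x)$. This function is smooth and vanishes near $S\cup\{0\}$. For a unit vector $y$, $0<s<R$ and $\tau=su(y)$,

$$\frac d{ds}\phi'(sy)=\psi(\tau)u(y)\,p'(y)+\bigl(\psi(\tau)+\tau\psi'(\tau)\bigr)p(y)\,u.$$

This vanishes unless $\tau\in\operatorname{supp}\psi$. In that case $s\ge\tau\ge\min\operatorname{supp}\psi>0$, and the norm is at most $c(1+\varepsilon)\omega'(s)+O(\varepsilon)$. By Lemma 3.1, $\omega'(s)$ is bounded away from zero for such $s$. So the norm is at most $\omega'(s)$ if $\varepsilon$ is small.

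Integrating along rays shows that $G(x)=x-\phi(x)v$ belongs to $\mathcal W(h_1)$, and so it is accepted. But $\phi'(t_0e)v=1$, so $G'(t_0e)$ is singular. This contradicts (T1). ∎

**Proof of Theorem 2.5** (i) If $|S|<2^{(d-1)/2}$, Lemma 4.4 gives a unit vector $e$ with $S\subset K(e,1/\sqrt2)$. Choose a $C^1$ function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\chi'\le1$ and $\chi(1)>2/(3r)$. Let $\alpha\in[0,\pi/2]$ be the angle between $x$ and the line $\mathbb Re$, and put

$$\phi(x)=\tfrac12\operatorname{sign}\langle x,e\rangle\,|x|^2\chi(\cos2\alpha).$$

This function is odd and $C^1$, and it vanishes together with its gradient on $K(e,1/\sqrt2)$. Its gradient is homogeneous, and

$$|\nabla\phi(x)|^2=|x|^2\bigl(\chi(\cos2\alpha)^2+\chi'(\cos2\alpha)^2\sin^22\alpha\bigr)\le|x|^2.$$

Hence $G(x)=x-\phi(x)e$ belongs to $\mathcal W_0$ and is accepted. Here $2g'(r)-g(r)/r=3r\chi(1)/2>1$, contrary to Lemma 4.2.

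(ii) Choose $\vartheta\in(0,\pi/4)$ with $B\sin\vartheta>1$, and take $E$ from Lemma 4.4 with $\sigma=\sin\vartheta$. Put $\delta=(1-\sin2\vartheta)^2/16$, and fix $r\in(2/3,\min\{R,1\})$ with $(3/2-\delta)r<1$. Use the nodes $j\eta e$, where $e\in E$, $j\in\mathbb Z$ and $|j|\eta\le r$. Accept if $|F|\le\eta$ at every node. For $\rho=1/\eta$, Lemma 4.1(iii) gives (T2).

Let $G$ be accepted. Then $|F|\le2\eta$ on the parts of the lines $\mathbb Re$ inside $U[0,r]$. Take $x$ with $1/2\le t=|x|<r$. It makes an angle $\alpha\le\vartheta$ with one of these lines. Identify a plane containing both with $\mathbb C$, so that the line is real and $x=t\exp(i\alpha)$. The path

$$\gamma(s)=\sqrt{t^2\cos2\alpha+is},\qquad 0\le s\le t^2\sin2\alpha,$$

joins the line to $x$ inside $U[0,t]$, and $|\gamma||\gamma'|=1/2$. Since $\|F'(y)\|\le|y|$, it follows that

$$|F(x)|\le\tfrac12t^2\sin2\vartheta+2\eta.$$

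For a unit vector $w$, let $g(s)=\langle F(sx/t),w\rangle$. Its derivative is $1$-Lipschitz, so $\xi=1-g''$ lies in $[0,2]$ almost everywhere. Put $\Xi(s)=\int_0^s\xi$, so that $\Xi(s)\le2s$. Then

$$t\,\Xi(t)\ge\int_0^t(t-s)\xi(s)\,ds=\frac{t^2}2-g(t),\qquad \int_0^ts\,\xi(s)\,ds\ge\frac{\Xi(t)^2}4.$$

Combining these estimates gives

$$\langle\Lambda(x),w\rangle=\frac{t^2}2-\int_0^ts\,\xi(s)\,ds\le\Bigl(\frac12-\delta\Bigr)t^2+O(\eta).$$

Thus $q_G(x)\le(3/2-\delta)r+O(\eta)$, and a small $\eta$ gives (T1). The number of nodes is $O(B^d)$. ∎

**Proof of Theorem 2.6** (i) Suppose that $|S|<b(r)^{d-1}$. Choose $\kappa<1$ slightly larger than the value in (2.5), so that $\sigma=\sigma(\kappa)$ still satisfies $|S|<\sigma^{1-d}$. Then $t=1/\mu(\kappa)<r$. By Lemma 4.4, $S\subset K=K(e,\sigma)$ for some unit vector $e$. Set

$$x=te,\qquad p=\kappa te,\qquad a=\frac{\kappa^3t^2}{1+\kappa^2}.$$

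Prescribe the value and gradient $(0,0)$ on $K$, $(a,p)$ at $x$, and $(-a,p)$ at $-x$. We check (2.1).

For the points $x$ and $z\in K$, the two orderings in (2.1) become

$$2|p|^2\pm4a\le|z-(x\pm p)|^2.$$

The left sides equal $\sigma^2t^2(1\pm\kappa)^2=\sigma^2|x\pm p|^2$. The inequalities therefore hold, because $x\pm p\in\mathbb Re$ and $z\in K$. The pairs $-x,z$ follow by symmetry. For the pair $x,-x$, the requirement is $|2a-2\kappa t^2|\le t^2$, which reduces to $2\kappa\le1+\kappa^2$. Pairs inside $K$ are trivial.

Let $\phi$ be the odd part of the extension from Lemma 2.2. It has the same prescribed values and gradients. Hence $G(y)=y-\phi(y)e$ belongs to $\mathcal L$ and is accepted. However,

$$2g'(t)-g(t)/t=2\kappa t-a/t=t\mu(\kappa)=1,$$

contrary to Lemma 4.2.

(ii) Now choose $\kappa$ slightly smaller than the value in (2.5), so that $r\mu(\kappa)<1$ and $\sigma=\sigma(\kappa)>1/B$. Take $E$ from Lemma 4.4, and use the nodes $j\eta e$ with $e\in E$, $j\in\mathbb Z$ and $|j|\eta\le2r$. Every $c\in U[0,2r]$ has a node $z$ with

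$$|z-c|^2\le\sigma^2|c|^2+\eta^2. \tag{4.2}$$

Accept if $|F(z)|\le\eta$ and $\|F'(z)\|\le\eta$ at every node. Once $\eta$ is fixed, Lemma 4.1(iii) gives (T2) for all $\rho$ beyond a bound independent of $d$.

Let $G$ be accepted, and let $1/2\le t=|x|<r$. For a unit vector $w$, set

$$\phi=\langle F,w\rangle,\qquad a=\phi(x),\qquad p=\nabla\phi(x)=F'(x)^Tw.$$

Since $|p|\le t$, we may apply (4.2) to $c=x+p$. The midpoint $y=(c+z)/2$ lies in $U[0,2r]\subset D$. Taylor's formula at $x$ and at $z$ gives

$$a+\tfrac12|p|^2-\tfrac12|y-c|^2\le\phi(y)\le\eta+\eta|y-z|+\tfrac12|y-z|^2.$$

Here $|y-c|=|y-z|=|z-c|/2\le2r$. Thus (3.1) holds with the plus sign and $\zeta^2=\eta^2+4\eta(1+2r)$. Replacing $w$ by $-w$ gives the minus sign.

Fix $\eta$ so small that $q=r\mu(\kappa)+2\zeta+\zeta^2/2<1$. For every $w$, Lemma 3.2 yields

$$|p|\le q,\qquad \langle p,x\rangle-a\le(q-|p|)t.$$

The first inequality shows that $\|F'(x)\|\le q$, so $x_+=N_G(x)$ exists. If $x_+\ne0$, take $w=x_+/|x_+|$ and pair it with the identity $x_++F'(x)x_+=\Lambda(x)$. We obtain

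$$(1-|p|)\,|x_+|\le\langle p,x\rangle-a\le(q-|p|)t.$$

Hence $|x_+|\le qt$, which proves (T1). The number of nodes is at most $(1+4r/\eta)|E|=O(B^d)$. The limit formula follows from this bound and (i). ∎

**Proof of Theorem 2.7** Write $r=(1-\varepsilon)\rho$.

*Upper bound.* Let $\eta=c_1\varepsilon$, with a small $c_1>0$ depending only on $\rho$, and let $k=\lceil\eta^{-2}\rceil$. For each $s\in\eta\mathbb Z\cap[1/2,r+\eta]$, compute

$$A_s=\max_{\Gamma_s}\|F'\|,\qquad B_s=\max_{\Gamma_s}\|\Lambda\|.$$

Accept if $A_s+B_s/s\le1-\varepsilon/2$ for all these $s$. This takes at most $(\rho/\eta)(2d)^k\le d^{C/\varepsilon^2}$ evaluations. For $G\in\mathcal E(\rho)$, Lemma 4.1(iii) gives $A_s+B_s/s\le s/\rho$, so (T2) holds.

For (T1), consider

$$H_j(x)=\frac{F(x+\eta e_j)-F(x)}\eta\quad(1\le j\le d),\qquad H_0(x)=\frac{F((1+\eta)x)-(1+\eta)F(x)}\eta.$$

For small $c_1$, these maps are defined on $U[0,r+\eta]$, and their derivatives are $6/\eta$-Lipschitz. They differ from $F'(x)e_j$ and $\Lambda(x)$, respectively, by $O(\eta)$. In this norm, $\|F'(x)\|=\max_j\|F'(x)e_j\|$. Lemma 4.5 therefore gives

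$$\|F'(x)\|\le A_s+O(\eta),\qquad \|\Lambda(x)\|\le B_s+O(\eta)\qquad\text{for }\|x\|\le s.$$

Given $1/2\le\|x\|<r$, choose one of the tested values $s\in[\|x\|,\|x\|+\eta]$. For an accepted operator we get $q_G(x)\le1-\varepsilon/2+O(\eta)$. This is at most $1-\varepsilon/4$ if $c_1$ is small.

*Lower bound.* Put $l=2/(3\rho)<1$ and

$$u(y)=\sum_iy_i,\qquad \phi_0=\tfrac l2\,u|u|,\qquad G_0(y)=y-\phi_0(y)e_1.$$

Then $G_0\in\mathcal L\cap\mathcal E(\rho)$, with $h_0(s)=h(s)=ls^2/2-s$. By (4.1), the points $\pm\rho e_1$ form a Newton cycle if they lie in $D$. Set

$$t=(1-2\varepsilon)\rho,\qquad \tau=1-lt-\frac{lt^2}{2\rho}=\frac83\varepsilon-\frac43\varepsilon^2.$$

Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. The function $\psi(y)=y_1\chi(|y|^2)$ has Euclidean Hessian norm at most a constant $C_0$ independent of $d$. Let $a=3C_0\varepsilon/(1-l)$ and $k=\lfloor t^2/(4a^2)\rfloor$, so that $k$ is of order $\varepsilon^{-2}$.

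Choose $k$ disjoint blocks of $L=\lfloor(d-1)/k\rfloor$ coordinates, omitting the first coordinate. Consider the $L^k$ vectors that have one entry $t/k$ in each block and zeros elsewhere. At most $2^kL^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks. A greedy choice thus gives at least $(L/4)^{k/2}$ of these vectors with pairwise Euclidean distances at least $t/\sqrt k\ge2a$. The open Euclidean balls of radius $a$ about them are disjoint, and their closures miss the axis $\mathbb Re_1$.

Suppose that the test, run on $G_0$, has no node in one of these balls, with center $x$. Put

$$\phi(y)=\phi_0(y)+\tau a\,\psi\bigl((y-x)/a\bigr),\qquad G(y)=y-\phi(y)e_1.$$

The added term has a $(1-l)$-Lipschitz gradient in the Euclidean norm, and hence also from $\ell_1$ to $\ell_\infty$. So $G\in\mathcal L$, and $G$ is accepted. At $x$, the added term has value $0$ and gradient $\tau e_1$. Since $x_1=0$, formula (4.1) gives

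$$N_G(x)=-\frac{lt^2/2}{1-lt-\tau}\,e_1=-\rho e_1.$$

The iteration from $x$ therefore leaves $D$ or cycles, although $\|x\|=t<r$. Hence every one of the balls contains a node. For small $\varepsilon$ and $d\ge\varepsilon^{-3}$, we have $L/4\ge d^{1/4}$. The test thus uses at least $d^{k/8}$ nodes. ∎

## 5 Special cases and examples

**Example 5.1** In the Euclidean class $\mathcal L$, the classical radius is $2/3$. Theorem 2.6 gives the following rounded values.

| Extension factor | $r$ | $\kappa$ | $b(r)$ | $b(r)^{d-1}$ for $d=50$ |
|---|---|---|---|---|
| $1.1$ | $11/15$ | $0.8686$ | $1.078$ | $40$ |
| $1.5$ | $1$ | $0.5698$ | $1.428$ | $3.8\cdot10^{7}$ |
| $2$ | $4/3$ | $0.4032$ | $1.891$ | $3.6\cdot10^{13}$ |
| $3$ | $2$ | $0.2581$ | $2.830$ | $1.4\cdot10^{22}$ |

The last row corresponds to the tripling discussed in [1, Remark 3.5].

Now suppose that the Lipschitz condition is known only along rays, as in (2.3). The classical radius is unchanged. However, by Theorem 2.5, even the smallest extension in dimension $50$ needs more than $2\cdot10^7$ evaluations. By Theorem 2.4(iv), no extension factor above $3/2$ can be certified at all.

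**Example 5.2** Consider $\mathcal L$ with the maximum norm and $r>2/3$. Put $\delta=\sqrt{4r^2-2r}-r>0$. Then

$$\operatorname{comp}(\mathcal L;r,\rho)\ge\tfrac12\exp\bigl(\delta^2d/(2R^2)\bigr).$$

Indeed, let $v$ be a random sign vector and $u(x)=\langle v,x\rangle/d$. By Hoeffding's inequality, a given node $z$ satisfies $|u(z)|\ge\delta$ with probability at most $2\exp(-\delta^2d/(2R^2))$. If the test uses fewer nodes on the identity than claimed, some $v$ has $|u|\le\gamma$ on $S$, with $0\le\gamma<\delta$. Set

$$g(t)=\tfrac12\operatorname{sign}(t)\max\{|t|-\gamma,0\}^2,\qquad G(x)=x-g(u(x))v.$$

This operator belongs to $\mathcal L$ and is accepted. But

$$2g'(r)-\frac{g(r)}r=\frac{4r^2-(r+\gamma)^2}{2r}>1,$$

contrary to Lemma 4.2. Thus the polynomial cost in Theorem 2.7 does not carry over to the maximum norm.

## 6 Conclusion

For an operator known only through a majorant and point evaluations, certifying a ball larger than the classical one costs at least exponentially many evaluations in every norm. Beyond the zero of $h_1'$, it is impossible. A Lipschitz condition between all pairs of points gives the same classical radius as its version along rays, but it changes the cost. In the Euclidean norm, on a large enough domain, the optimal base tends to $b(r)$ as $\rho\to\infty$. In the $\ell_1$ norm, the cost is polynomial in the dimension.

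These lower bounds do not restrict methods that inspect a formula for $G$. The exact Euclidean base for a fixed finite $\rho$, and the base for $\mathcal W_0$ at a given radius between $2/3$ and $1$, remain open.
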